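# The Cost of Optimal Safe Sphere Tests for OSCAR and OWL Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening rules for Ordered Weighted $L_1$ (OWL) regression use a duality gap $G$ to confine the dual optimum to a ball, and discard features that are inactive throughout that ball. Existing rules relax this test. We determine how far they can be improved, for designs with unit-norm columns and rules that read the design, the weights, a dual feasible point and $G$, but not the response. For OSCAR with weight spacing $\alpha_2>0$, we compute the unrelaxed test in time $\exp(O((G/\alpha_2^2)^{1/3}))$ times a polynomial. Under the Exponential Time Hypothesis (ETH), this exponent is optimal in the worst case, up to a constant factor. A safe rule with an exponent of smaller order cannot guarantee to discard one of the $d$ features, even when the unrelaxed test on a $2^d$ times larger radius discards all but $\sqrt d$ of them. Under ETH, polynomial-time optimal screening therefore ends at $G\asymp\alpha_2^2\log^3 d$. Both results come from a single measure of how crowded the weights are. The algorithm covers all OWL weights, and the hardness reduction covers all strictly decreasing positive weights.

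## 1. Introduction

OWL regression, also known as SLOPE (Bogdan et al., 2015; Figueiredo & Nowak, 2016), penalizes each coefficient according to the rank of its magnitude. It contains the Lasso and OSCAR (Bondell & Reich, 2008), and it selects and groups correlated features at the same time.

Safe screening (El Ghaoui et al., 2012) shrinks such problems by removing features whose coefficients are provably zero. Fercoq et al. (2015) did this for the Lasso with a ball derived from the duality gap. For OWL, the threshold that a feature must reach depends on the unknown order of the solution. Bao, Gu and Huang (2020) handled this by testing against the smallest remaining weight and iterating. Larsson et al. (2020) gave a heuristic rule. Elvira and Herzet (2023) gave a family of safe tests that includes the test of Bao et al., and showed how to evaluate the whole family efficiently. To our knowledge, theirs is the strongest published safe sphere test for OWL. They remark that other bounding techniques might do better.

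**Table 1.** Safe sphere tests with center $c$ and unit-norm columns. "Exact" means that a feature is kept only if it is active for some response whose dual optimum lies in the ball.

| Rule | Penalty | Uses the design through | Exact | Time |
|---|---|---|---|---|
| Fercoq et al. (2015) | Lasso | $X^\top c$ | No | polynomial |
| Bao et al. (2020) | OWL | $X^\top c$ | No | polynomial |
| Elvira & Herzet (2023) | OWL | $X^\top c$ | No | polynomial |
| This paper | OWL | all of $X$ | Yes | $2^{O(\kappa)}\cdot$ polynomial |

Every improvement of these tests is limited by the exact test, which we call the *ideal test*. For the Lasso, it reduces to $2d$ convex programs. For OWL, the dual feasible set has exponentially many constraints, and it is unclear whether any efficient rule can come close.

We show that the answer depends on the *crowding number* of the weights $\lambda_1\ge\dots\ge\lambda_d$ at gap $G$:

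$$
\kappa=\max\{p\ge 0:\ p\,(\lambda_i-\lambda_{i+p})^2\le 2G\ \text{ for some } 1\le i\le d-p\}. \tag{1}
$$

For the OSCAR weights $\lambda_i=\alpha_1+\alpha_2(d-i)$ with $\alpha_2>0$, this is

$$
\kappa=\min\{d-1,\ \lfloor(2G/\alpha_2^2)^{1/3}\rfloor\}. \tag{2}
$$

Our results, for unit-norm columns and rules that do not read the response, are the following.

- For all weights, only $d\,2^{O(\kappa+1)}$ dual constraints can be tight at feasible points of the ball, whatever the number of samples. The ideal test can be computed in time $2^{O(\kappa)}$ times a polynomial (Theorem 1).
- For all strictly decreasing positive weights, satisfiability instances of size proportional to $\kappa$ reduce to the ideal test. The reduction tolerates any prescribed loss in the radius (Theorem 2).
- For the OSCAR weights used by Bao et al., the exponent $(G/\alpha_2^2)^{1/3}$ is optimal under ETH. This holds even for rules that need only discard one feature when nearly all could be discarded (Corollary 2).

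## 2. Preliminary

### 2.1 OWL Regression and Its Dual

Let $d\ge2$, and let $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ have columns of Euclidean norm one. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_1>0$. OWL regression minimizes

$$
P(\beta)=\tfrac12\|y-X\beta\|^2+\Omega_\lambda(\beta),\qquad \Omega_\lambda(\beta)=\sum_{i=1}^d\lambda_i|\beta|_{[i]},
$$

where $|\beta|_{[i]}$ is the $i$-th largest magnitude. Write $[k]=\{1,\dots,k\}$ and $\Lambda_k=\lambda_1+\dots+\lambda_k$, with $\Lambda_0=0$. For $v\in\mathbb R^d$ and $S\subseteq[d]$, put

$$
\operatorname{slack}_v(S)=\Lambda_{|S|}-\sum_{i\in S}|v_i|.
$$

Let $C_\lambda$ be the set of vectors whose slacks are all nonnegative. It is convex and invariant under permutations. The dual problem maximizes $D(\theta)=\theta^\top y-\frac12\|\theta\|^2$ over $\mathcal D=\{\theta:X^\top\theta\in C_\lambda\}$. Our $\theta$ is the negative of that of Bao et al.

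For $\theta\in\mathcal D$ and $v=X^\top\theta$, expanding the square and decomposing $|\beta|$ into level sets give

$$
P(\beta)-D(\theta)=\tfrac12\|y-X\beta-\theta\|^2+\big(\Omega_\lambda(\beta)-v^\top\beta\big), \tag{3}
$$

$$
\Omega_\lambda(\beta)-v^\top\beta\ \ge\ \int_0^\infty\operatorname{slack}_v(\{i:|\beta_i|>t\})\,dt\ \ge\ 0. \tag{4}
$$

Strong duality holds. If $c\in\mathcal D$ and $P(\beta)-D(c)=G$, then the dual optimum $\theta^*$ lies in the closed ball $B(c,R)$, where $R=\sqrt{2G}$ (Fercoq et al., 2015; Bao et al., 2020, Corollary 1).

A set $S$ is *tight* at $\theta\in\mathcal D$ if $\operatorname{slack}_{X^\top\theta}(S)=0$. A *tight pattern* at $\theta$ is a nonzero $s\in\{-1,0,1\}^d$ with $s^\top X^\top\theta=\Lambda_{\|s\|_0}$. The nonempty tight sets are exactly the supports of the tight patterns.

### 2.2 Sphere Tests

A *rule* is a deterministic algorithm that receives rational $(X,\lambda,c,G)$, with $c\in\mathcal D$ and $G>0$, and discards some features. It is *safe* if, for all $y$ and $\beta$ with $P(\beta)-D(c)=G$, every minimizer of $P$ vanishes on the discarded features. The OWL tests in Table 1 are rules in this sense. We write "poly" for a polynomial in the bit length of the input.

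Define

$$
\mathcal A(c,r)=\bigcup\{S:\ S\text{ is tight at some }\theta\in\mathcal D\cap B(c,r)\}.
$$

The *ideal test* keeps $\mathcal A(c,R)$ and discards the rest. The next property shows that it is the best safe rule, up to the boundary of the ball. It follows from known optimality conditions (Larsson et al., 2020; Schneider & Tardivel, 2022; Elvira & Herzet, 2023, Theorem 4.1).

**Property 1.** *The ideal test is safe. For every $r<R$, every safe rule keeps all features in $\mathcal A(c,r)$.*

*Proof.* Suppose $P(\beta)-D(c)=G$, and let $\beta^*$ be a minimizer. The pair $(\beta^*,\theta^*)$ has zero gap, so the integral in (4) vanishes. For small $t$, its integrand is the slack of the support of $\beta^*$. That support is therefore tight at $\theta^*\in\mathcal D\cap B(c,R)$, which proves safety.

Now let $s$ be a tight pattern at $\theta\in\mathcal D\cap B(c,r)$. Since $\theta^\top Xs>0$, we have $Xs\ne0$. Choose $t>0$ so that $y=\theta+tXs$ satisfies $\|y-c\|=R$. By (3), the pair $(ts,\theta)$ has gap zero and the pair $(0,c)$ has gap $G$. Thus $ts$ is a minimizer, and a safe rule must keep its support. ∎

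## 3. Ideal Screening Rule

This section computes $\mathcal A(c,R)$. We give a convex condition that every initial segment of a tight pattern satisfies, count the segments that satisfy it, and then enumerate them.

### 3.1 Partial Patterns

Fix $k\in[d]$ and $0\le r\le d$. Call $s\in\{-1,0,1\}^r$ *$k$-viable* if it has at most $k$ nonzero entries and at most $d-k$ zero entries, and if some $\theta\in\mathcal D\cap B(c,R)$ satisfies, with $v=X^\top\theta$,

$$
\sum_{i\in T}s_iv_i\ \ge\ \Lambda_k-\Lambda_{k-|T|}\qquad\text{for all }T\subseteq\{i\le r:s_i\ne0\}, \tag{5}
$$

$$
\sum_{i\in T}|v_i|\ \le\ \Lambda_{k+|T|}-\Lambda_k\qquad\text{for all }T\subseteq\{i\le r:s_i=0\}. \tag{6}
$$

**Property 2.** *Initial segments of $k$-viable vectors are $k$-viable. The $k$-viable vectors of length $d$ are exactly the patterns with $k$ nonzero entries that are tight at some point of $\mathcal D\cap B(c,R)$. Viability can be decided in polynomial time.*

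*Proof.* The first claim holds because shortening $s$ removes constraints.

Let $s$ be tight at $\theta$, with support $S$ of size $k$. For $T\subseteq S$, the dual constraint on $S\setminus T$ gives (5). For $T$ disjoint from $S$, the dual constraint on $S\cup T$ gives (6). Conversely, a $k$-viable vector of length $d$ has exactly $k$ nonzero entries. Taking $T$ to be its support in (5) gives $s^\top v\ge\Lambda_k$, and dual feasibility forces equality.

Conditions (5), (6) and $v\in C_\lambda$ amount to $O(d)$ statements of the form "the $p$ largest of the numbers $a_i$ sum to at most $b$". Here each $a_i$ is a linear function of $\theta$ or the absolute value of one. Such a statement holds if and only if there are $t$ and $t_i\ge\max\{0,a_i-t\}$ with $pt+\sum_it_i\le b$ (Ogryczak & Tamir, 2003). Minimizing $\|\theta-c\|^2$ under these conditions is thus a rational convex quadratic program of polynomial size. Its feasibility and exact value can be determined in polynomial time (Kozlov et al., 1980). We compare that value with $2G$. ∎

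### 3.2 Upper Bound for the Number of Patterns

Conditions (5) and (6) force the correlations $|v_i|$ to spread away from the threshold $\lambda_k$ at least as fast as the weights do. Consequently, Gaussian noise changes few entries of a pattern. We turn this into a count by shifting a Gaussian measure. The same device appears in the proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991) and in PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002).

**Property 3.** *For every $k$ and $r$, there are at most $e^{33(\kappa+1)}$ $k$-viable vectors of length $r$.*

*Proof.* Put $K=\kappa+1$, $\sigma=R/\sqrt K$ and $\tau=\lambda_k$. By the maximality in (1), $\lambda_i-\lambda_{i+K}>\sigma$ whenever $i+K\le d$. Hence $|\lambda_i-\tau|\ge\sigma\lfloor|i-k|/K\rfloor$, and

$$
W:=\sum_{i=1}^de^{-|\lambda_i-\tau|/\sigma}\le\frac{2K}{1-e^{-1}}<3.2K. \tag{7}
$$

*Margins.* Let $s$ be $k$-viable with witness $\theta$, and let $v=X^\top\theta$. Define $\mu_i=s_iv_i-\tau$ if $s_i\ne0$, and $\mu_i=\tau-|v_i|$ if $s_i=0$. By (5), any $p$ margins of the first kind sum to at least $\sum_{l=1}^{p}(\lambda_{k+1-l}-\tau)$. By (6), any $p$ margins of the second kind sum to at least $\sum_{l=1}^p(\tau-\lambda_{k+l})$. In particular, every $\mu_i$ is nonnegative.

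We apply the usual majorization argument to each kind. Sort its margins as $\mu_{(1)}\le\mu_{(2)}\le\cdots$, and let $a_l$ be the $l$-th term of the corresponding sum. For $f(t)=e^{-t/\sigma}$, convexity gives

$$
\sum_l\big(f(a_l)-f(\mu_{(l)})\big)\ge\sum_l|f'(\mu_{(l)})|\,(\mu_{(l)}-a_l).
$$

The factors $|f'(\mu_{(l)})|$ are nonincreasing, and the partial sums of $\mu_{(l)}-a_l$ are nonnegative. Summation by parts shows that the right side is nonnegative. Adding the two kinds, we obtain

$$
\sum_{i\le r}e^{-\mu_i/\sigma}\le W. \tag{8}
$$

*Random labels.* For $t\in\mathbb R$, let $\pi(\cdot\mid t)$ be the distribution on $\{-1,0,1\}$ with

$$
\pi(a\mid t)\propto\exp\big((at-|a|\tau)/\sigma\big).
$$

Let $g\sim N(0,I_n)$, so that each $x_i^\top g$ is standard normal. Write $\pi_i=\pi(s_i\mid v_i+\sigma x_i^\top g)$. Then

$$
\mathbb E\,\pi_i^{-1}=
\begin{cases}
1+e^{1/2}\big(e^{(v_i-\tau)/\sigma}+e^{(-v_i-\tau)/\sigma}\big), & s_i=0,\\[2pt]
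1+e^{1/2}e^{-\mu_i/\sigma}+e^{2}e^{-2(\mu_i+\tau)/\sigma}, & s_i\ne0.
\end{cases}
$$

Both expressions are at most $1+10e^{-\mu_i/\sigma}$, since $\mu_i,\tau\ge0$. Jensen's inequality gives

$$
\mathbb E\ln\pi_i\ge-\ln\mathbb E\,\pi_i^{-1}\ge-10e^{-\mu_i/\sigma}. \tag{9}
$$

*Shift to the center.* Define a probability distribution on $\{-1,0,1\}^r$ by

$$
Q(s')=\mathbb E\prod_{i\le r}\pi\big(s'_i\mid x_i^\top(c+\sigma g)\big).
$$

It does not depend on $s$ or $\theta$. Put $b=(\theta-c)/\sigma$, so that $\|b\|^2\le K$. The change of variables $g\mapsto g+b$ gives

$$
Q(s)=\mathbb E\Big[e^{-b^\top g-\|b\|^2/2}\prod_{i\le r}\pi_i\Big].
$$

By Jensen's inequality and (7)–(9),

$$
\ln Q(s)\ge-\tfrac12\|b\|^2+\sum_{i\le r}\mathbb E\ln\pi_i\ge-\tfrac K2-10W\ge-33K.
$$

Every $k$-viable vector thus has $Q$-mass at least $e^{-33K}$, and the total mass is one. ∎

The proof uses only the marginal law of each $x_i^\top g$. It needs no assumption on the correlations between columns.

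### 3.3 Proposed Algorithm

Algorithm 1 grows the patterns one entry at a time. Bienstock and Michalka (2014) similarly bound the cost of trust-region problems by the number of faces that meet a ball, taking a bound on that number as a hypothesis.

**Algorithm 1. Ideal sphere test for OWL regression**

> **Input:** $X,\lambda,c,G$.
> 1. Set $\mathcal A=\emptyset$.
> 2. For $k=1,\dots,d$:
>    - Let $V_0$ contain only the empty vector.
>    - For $r=1,\dots,d$, let $V_r$ consist of the $k$-viable vectors obtained by appending $-1$, $0$ or $1$ to a vector of $V_{r-1}$.
>    - Add the supports of the vectors in $V_d$ to $\mathcal A$.
>
> **Output:** keep $\mathcal A$ and discard the other features.

**Theorem 1.** *For all OWL weights and all designs with unit-norm columns, at most $d\,e^{33(\kappa+1)}$ patterns are tight at points of $\mathcal D\cap B(c,R)$. Algorithm 1 computes the ideal test in time $2^{O(\kappa)}\cdot\mathrm{poly}$.*

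*Proof.* By Property 2 and induction, $V_r$ is the set of all $k$-viable vectors of length $r$. Hence the output is $\mathcal A(c,R)$. Property 3 bounds each $|V_r|$, which gives the count. The algorithm makes at most $3d^2e^{33(\kappa+1)}$ viability checks, each in polynomial time. ∎

## 4. Lower Bound for Screening Rules

We now show that the dependence on $\kappa$ is necessary. We encode a formula in the order of the correlations, realize the encoding with unit-norm columns, and derive the lower bounds. Asking whether a polytope contains a vertex of a cube is a classical source of hardness for norm maximization (Freund & Orlin, 1985; Mangasarian & Shiau, 1986). Here the question must be posed inside a prescribed $C_\lambda$ and within a prescribed radius.

An instance of not-all-equal 3-satisfiability (NAE-3SAT) has $m\ge1$ variables $z_t\in\{-1,1\}$ and $M$ clauses. Each clause is a linear form $\pm z_{t_1}\pm z_{t_2}\pm z_{t_3}$, and it is satisfied when its absolute value is at most one. The problem is NP-complete (Schaefer, 1978). If $z$ is a satisfying assignment, so is $-z$.

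### 4.1 Encoding a Formula in the Order Structure

Assume that $\lambda_1>\dots>\lambda_d>0$ and

$$
6m+4M+4\le\kappa. \tag{10}
$$

Let $k$ be the largest index with $\kappa<k\le d$ and $\kappa(\lambda_{k-\kappa}-\lambda_k)^2\le2G$. With $\lambda_{d+1}=0$, put

$$
\delta=\min_{1\le i\le d}(\lambda_i-\lambda_{i+1}),\qquad \Delta=\lambda_{k-\kappa}-\lambda_k,\qquad a=4(m+M)+3,\qquad b=k-m.
$$

Then $0<\kappa\delta\le\Delta\le R/\sqrt\kappa$, and (10) gives $b-m\ge a+2$.

Define $u\in\mathbb R^d$ by

$$
u_i=\begin{cases}
\lambda_{a+1}-\delta/2, & i=a+1,\\
\lambda_b+\delta/2, & i=b,\\
\lambda_i, & \text{for all other } i<b,\\
\lambda_k-\delta, & b<i\le k,\\
0, & i>k.
\end{cases}
$$

**Property 4.** *The vector $u$ is nonnegative and lies in $C_\lambda$, and $\operatorname{slack}_u([b])=0$. Every $S\not\subseteq[a]$ other than $[b]$ has $\operatorname{slack}_u(S)\ge\delta/2$.*

*Proof.* By the choice of $\delta$, the vector $u$ is nonnegative and nonincreasing. So $[p]$ has the least slack among sets of size $p$. This slack is $0$ for $p\le a$, is $\delta/2$ for $a<p<b$, is $0$ for $p=b$, and is at least $\delta$ for $p>b$. When $1\le p\le a$ or $p=b$, every other set of size $p$ has slack at least $u_p-u_{p+1}\ge\delta$. ∎

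Let $L_1,\dots,L_N$, with $N=2(m+M)$, list the coordinates $z_t$, the clause forms, and the negatives of all of these. Put

$$
Z=\{z\in\mathbb R^m:L_r(z)\le1\text{ for all }r\}.
$$

On $Z$ we have $|L_r|\le1$ for every $r$. The satisfying assignments are the points of $Z\cap\{-1,1\}^m$.

Define an affine map $w:\mathbb R^m\to\mathbb R^d$ by changing $u$ on disjoint pairs of coordinates. For $r\in[N]$, the *constraint pair* $(2r+2,2r+3)$ is given by

$$
w_{2r+2}(z)=\lambda_{2r+2}-\tfrac\delta2(1-L_r(z)),\qquad w_{2r+3}(z)=\lambda_{2r+3}+\tfrac\delta2(1-L_r(z)).
$$

These pairs fill the coordinates $4,\dots,a$. For $t\in[m]$, the *choice pair* $(b-t,b+t)$ is given by

$$
w_{b\mp t}(z)=\frac{u_{b-t}+u_{b+t}}2\pm\frac{u_{b-t}-u_{b+t}}2\,z_t.
$$

On all other coordinates, $w_i(z)=u_i$.

Write $w_i(z)=w_i(0)+h_i^\top z$. On constraint pairs, $\|h_i\|\le3\delta/2$. On choice pairs, $\|h_i\|\le(\Delta+\delta)/2$, because $b-t\ge k-\kappa$. Therefore

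$$
\|h_i\|\le\Delta\ \text{ for all }i,\qquad h_1=h_2=h_3=0. \tag{11}
$$

For $z\in\{-1,1\}^m$, let $S_z$ be obtained from $[b]$ by replacing $b-t$ with $b+t$ whenever $z_t=-1$.

**Property 5.** *Let $z\in Z$. Then $w(z)$ is nonnegative and lies in $C_\lambda$. If $z\in\{-1,1\}^m$, then $\operatorname{slack}_{w(z)}(S_z)=0$. For every $S\not\subseteq[a]$ and every $t\in[m]$,*

$$
\operatorname{slack}_{w(z)}(S)\ge\tfrac\delta4(1-|z_t|). \tag{12}
$$

*Proof.* Let $\Pi$ be a random permutation that swaps the pairs independently. It swaps constraint pair $r$ with probability

$$
\frac{\delta(1-L_r(z))}{2(\lambda_{2r+2}-\lambda_{2r+3})}\in[0,1],
$$

and choice pair $t$ with probability $(1-z_t)/2$. Then $w_i(z)=\mathbb E\,u_{\Pi(i)}$. Hence $w(z)$ is nonnegative, lies in $C_\lambda$, and satisfies

$$
\operatorname{slack}_{w(z)}(S)=\mathbb E\,\operatorname{slack}_u(\Pi S).
$$

If $z\in\{-1,1\}^m$, then $\Pi S_z=[b]$ with probability one, which proves the second claim.

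Now let $S\not\subseteq[a]$. Since $\Pi$ preserves $[a]$, Property 4 gives $\operatorname{slack}_{w(z)}(S)\ge\frac\delta2\Pr(\Pi S\ne[b])$. The set $[b]$ contains exactly one member of choice pair $t$. So the event $\Pi S=[b]$ determines whether that pair is swapped, and it has probability at most $(1+|z_t|)/2$. This proves (12). ∎

To normalize the columns, we need the encoding to survive a small error. Put $\eta=\delta^2/(20d^2\lambda_1)$.

**Property 6.** *Suppose that $v\in C_\lambda$, that $\|v-w(z)\|_\infty\le\eta$ for some $z\in\mathbb R^m$, and that $\operatorname{slack}_v(S)=0$ for some $S\not\subseteq[a]$. Then the formula is satisfiable.*

*Proof.* For $p=2r+2$, we have $\sum_{i\le p}w_i(z)=\Lambda_p+\frac\delta2(L_r(z)-1)$, while $\sum_{i\le p}v_i\le\Lambda_p$. Hence $L_r(z)\le1+\nu$ for all $r$, where $\nu=2d\eta/\delta$. Thus $z'=z/(1+\nu)$ lies in $Z$.

The definition of $w$ gives $|h_i^\top z'|\le\lambda_1/2$ for all $i$. Since $z-z'=\nu z'$,

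$$
\|v-w(z')\|_\infty\le\eta+\frac{\nu\lambda_1}{2}\le\frac{2d\eta\lambda_1}{\delta}=\frac{\delta}{10d}.
$$

It follows that $\operatorname{slack}_{w(z')}(S)\le\delta/10$. By (12), $|z'_t|\ge3/5$ for every $t$.

If $\operatorname{sign}(z')$ violated a clause, the three terms of that clause would have the same sign at $z'$. Its absolute value at $z'$ would then be at least $9/5$, contradicting $z'\in Z$. ∎

### 4.2 Construction of the Design

We bring the columns to unit length mostly along one extra direction. The first three features make it infeasible to move appreciably in that direction.

**Property 7.** *Given a rational $\rho>0$, one can construct in polynomial time a rational matrix $X$ with linearly independent unit-norm columns, and a rational $c\in\mathcal D$, such that:*

1. *For every $z\in\mathbb R^m$, there is $\theta_z$ with $X^\top\theta_z=w(z)$ and $\|\theta_z-c\|=2\Delta\|z\|$.*
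2. *For every $\theta\in\mathcal D\cap B(c,\rho)$, there is $z\in\mathbb R^m$ with $\|X^\top\theta-w(z)\|_\infty\le\eta$.*

*Proof.* Put $\epsilon=\min\{1/4,\ \eta/(10\rho)\}$ and $\xi_i=h_i/(2\Delta)$. By (11), $\|\xi_i\|\le1/2$. Let $|\gamma_i|$ be the largest integer multiple of $\epsilon^2$ whose square is at most $1-\|\xi_i\|^2-2\epsilon^2$. Since $|\gamma_i|\le1-\epsilon^2$, increasing it by $\epsilon^2$ increases its square by at most $2\epsilon^2$. Therefore

$$
2\epsilon^2\le1-\|\xi_i\|^2-\gamma_i^2\le4\epsilon^2. \tag{13}
$$

Take $\gamma_2$ and $\gamma_3$ negative and all other $\gamma_i$ positive. By (11) and (13), $\gamma_2=\gamma_3=-\gamma_1$ and $\gamma_1\ge3/4$. Set

$$
x_i=\big(\xi_i,\ \gamma_i,\ \epsilon\,w_i(0)/\lambda_1,\ f_i\big),\qquad c=\big(0,\ 0,\ \lambda_1/\epsilon,\ 0\big),
$$

where the $f_i$ are rational vectors with disjoint supports, chosen so that $\|x_i\|=1$.

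Such vectors can be found efficiently. Property 5 gives $0\le w_i(0)\le\lambda_1$, so by (13) the required value of $\|f_i\|^2$ is a positive rational. Write it as $A/B=AB/B^2$ with positive integers $A,B$. Every power of two is a sum of at most two integer squares. The binary expansion of $AB$ therefore writes it as a sum of $O(1+\log AB)$ squares, which gives $f_i$. The $f_i$ are nonzero and have disjoint supports, so the columns are linearly independent. All numbers involved have polynomial bit length.

We have $X^\top c=w(0)\in C_\lambda$, so $c\in\mathcal D$. The point $\theta_z=c+(2\Delta z,0,0,0)$ proves the first claim.

For the second, write $\theta=c+(2\Delta z,\psi,\theta')$, where $\theta'$ covers the last two blocks. By (13), these blocks of $x_i$ have joint norm at most $2\epsilon$. Hence

$$
v_i:=x_i^\top\theta=w_i(z)+\gamma_i\psi+e_i,\qquad |e_i|\le2\epsilon\rho.
$$

The constraint $v_1\le\lambda_1$ gives $\gamma_1\psi\le2\epsilon\rho$. The constraint $v_1+v_2+v_3\le\Lambda_3$ gives $-\gamma_1\psi\le6\epsilon\rho$. Thus $|\psi|\le8\epsilon\rho$, and $|v_i-w_i(z)|\le10\epsilon\rho\le\eta$ for all $i$. ∎

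### 4.3 Theoretical Analysis

**Theorem 2.** *Let $\lambda_1>\dots>\lambda_d>0$, $G>0$ and $\Gamma\ge1$ be rational. Consider an NAE-3SAT instance with $6m+4M+4\le\kappa$, and let $k>\kappa$ be the index defined in Section 4.1. In time polynomial in the bit length of these data, one can construct a design with linearly independent unit-norm columns and a point $c\in\mathcal D$ such that:*

1. *If the instance is satisfiable, every safe rule keeps all of the features $1,\dots,k$.*
2. *If it is not, then $\mathcal A(c,\Gamma R)\subseteq[4m+4M+3]$.*

*For OSCAR weights, $k=d$.*

*Proof.* Apply Property 7 with $\rho=\Gamma(1+G)\ge\Gamma R$.

Let $z$ be a satisfying assignment. By Property 5, $\theta_z\in\mathcal D$ and $S_z$ is tight at $\theta_z$. Moreover,

$$
\|\theta_z-c\|=2\Delta\sqrt m\le R\sqrt{4m/\kappa}<R.
$$

The same holds for $-z$, and $S_z\cup S_{-z}=[k]$. Property 1 gives the first claim.

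If the instance is unsatisfiable, Properties 6 and 7 show that every set that is tight at a point of $\mathcal D\cap B(c,\rho)$ is contained in $[a]$. This is the second claim.

For OSCAR, $\lambda_{k-\kappa}-\lambda_k$ does not depend on $k$, so the largest admissible index is $d$. ∎

The first consequence needs no complexity assumption. It shows that the exponent in the count of Theorem 1 has the right order.

**Corollary 1.** *For all strictly decreasing positive rational weights and rational $G$ with $\kappa\ge12$, there is an input for which at least $2^{\lfloor\kappa/6\rfloor-1}$ patterns are tight at points of $\mathcal D\cap B(c,R)$.*

*Proof.* Use the instance with $m=\lfloor\kappa/6\rfloor-1$ variables and no clauses. The $2^m$ sets $S_z$ are distinct, and each is tight at $\theta_z$. ∎

We now specialize to the OSCAR weights with $\alpha_2=\alpha_1/d$, which Bao et al. use in their experiments. Rescaling $\lambda$, $c$ and $R$ together does not change the problem. We may therefore take $\alpha_2=1$ and $\lambda_i=2d-i$, with $G$ standing for $G/\alpha_2^2$.

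Call a rule *useful* on a class of inputs if it discards at least one feature on every input of the class with

$$
|\mathcal A(c,2^dR)|\le\sqrt d.
$$

This is a weak requirement. It is met by the ideal test, and by any rule that matches the ideal test up to a factor $2^d$ in the radius.

ETH asserts that, for some $\varepsilon>0$, 3-SAT on $m$ variables has no deterministic $O(2^{\varepsilon m})$-time algorithm. We use its standard consequence, obtained from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT to NAE-3SAT: for some $\varepsilon_0>0$, NAE-3SAT has no $O(2^{\varepsilon_0p})$-time algorithm, where $p=6m+4M+4$.

**Corollary 2.** *Consider inputs with unit-norm columns and weights $\lambda_i=2d-i$.*

1. *The ideal test can be computed in time $2^{O(G^{1/3})}\cdot\mathrm{poly}$. This is polynomial when $G=O(\log^3d)$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no safe and useful rule runs in polynomial time.*
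3. *Under ETH, there is $\varepsilon_1>0$ such that no safe and useful rule runs in time $2^{\varepsilon_1G^{1/3}}\cdot\mathrm{poly}$.*
4. *Under ETH, if $\phi(d)\to\infty$, no safe polynomial-time rule is useful on the inputs with $G\le\phi(d)\log_2^3d$.*

*Proof.* The first claim follows from Theorem 1 and (2).

Given a formula, put $p=6m+4M+4$ and $G=p^3/2$. For any $d\ge p^2$, equation (2) gives $\kappa=p$. Apply Theorem 2 with $\Gamma=2^d$, which takes time polynomial in $d$. If the formula is satisfiable, a safe rule discards nothing. Otherwise $|\mathcal A(c,2^dR)|<p\le\sqrt d$, and a useful rule discards something. A safe and useful rule therefore decides the formula.

Taking $d=p^2$ proves the second claim. It also proves the third with $\varepsilon_1=\varepsilon_0/2$, because $G^{1/3}\le p$.

For the fourth, suppose that such a rule exists. The reduction and the rule together take time $O(d^C)$ for some constant $C$. Fix an integer $A>C/\varepsilon_0$, and take $d=2^{\lceil p/A\rceil}$. For large $p$, we have $d\ge p^2$ and $\phi(d)\ge A^3$, so $G\le\phi(d)\log_2^3d$. The formula is then decided in time $O(2^{Cp/A})$, contradicting ETH. ∎

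## 5. Examples and Discussions

### 5.1 Comparison with Existing Rules

Existing rules can be far from ideal even where Algorithm 1 runs in polynomial time. The full test of Elvira and Herzet (2023, Theorem 4.3) discards $j$ if, for every $q\in[d]$, some $p\in[q]$ satisfies

$$
|x_j^\top c|+\sum_{i=p}^{q-1}|X_{-j}^\top c|_{[i]}+(q-p+1)R<\sum_{i=p}^q\lambda_i, \tag{14}
$$

where $X_{-j}$ omits column $j$.

Take $X=I_d$ and OSCAR weights with $\alpha_2>0$ and mean $\bar\lambda$. Let $c=(\bar\lambda-t)\mathbf 1$ with $0<t\le\alpha_2/(2\sqrt d)$, and let $t\le R<t\sqrt d$. Then $c\in\mathcal D$ and $\kappa=0$.

For $q=d$ and every $p$, the left side of (14) is at least $(d-p+1)\bar\lambda$, and the right side is at most this value. So (14) discards nothing. The rule of Bao et al. also discards nothing, since its first step requires $|c_j|+R<\lambda_d$.

On the other hand, $\Lambda_k=k\bar\lambda+\alpha_2k(d-k)/2$. If a set of size $k\ge1$ is tight at $\theta$, the Cauchy–Schwarz inequality gives

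$$
\|\theta-c\|\ge\sqrt k\,\big(t+\alpha_2(d-k)/2\big)\ge t\sqrt k\,(d-k+1)\ge t\sqrt d>R.
$$

Algorithm 1 therefore discards every feature. This range of radii spans a factor $d$ in the duality gap.

### 5.2 Scope of the Results

The lower bound needs an assumption on the weights. For the Lasso, $\kappa=d-1$, but $j$ belongs to a tight set exactly when $|x_j^\top\theta|=\lambda_1$. Its ideal test is computed by $2d$ quadratic programs. We do not classify other weights with ties.

The lower bound concerns rules that use the response only through $c$ and $G$. Some such restriction is necessary, because the dual optimum itself can be computed from $y$ in polynomial time. Revealing the primal iterate does not help, since the proof of Property 1 uses the iterate $\beta=0$. Rules that derive additional cuts from $y$ are outside the model.

All bounds are worst-case bounds, and the hard designs have strongly correlated columns. Algorithm 1 solves many quadratic programs, and we do not claim that it speeds up a solver in practice.

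## 6. Conclusion

For unit-norm designs, the ideal sphere test for OWL regression can be computed in time exponential only in the crowding number $\kappa$. For all strictly decreasing positive weights, it encodes satisfiability instances of size proportional to $\kappa$. For OSCAR, the test of Bao et al. can thus be improved all the way to the ideal test in polynomial time once $G=O(\alpha_2^2\log^3d)$. Under ETH, on any asymptotically larger range of gaps, no safe polynomial-time sphere test can guarantee to discard one feature even when nearly all of them could be discarded.
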